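\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,paralist,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\rk}{rk}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cL}{\mathcal{L}}

\title{Logarithmic Subpacketization for Demand Privacy with Uniform Uncoded Prefetching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Virtual users can hide each demand in a coded caching system among $L$ files, but the standard construction has subpacketization exponential in $L$. We ask how much is necessary for a fixed number of users who are told how their caches and the transmission were formed. Suppose that each cache holds an uncoded fraction $\mu<1/2$ of every file. We show that any bounded rate needs $\Omega(\log L)$ subfiles, and that $O(\log L)$ subfiles suffice to approach the best fully private rate that such caches allow for large libraries. With $f$ subfiles, the best linear rate is $\Theta(L^{1/(\mu f+1)})$, while nonlinear delivery achieves $L^{o(1)}$ for fixed $f$. If a cache holds $z$ of the $f$ subfiles of each file and $c$ further coded symbols, then privacy is possible at a rate independent of the library size exactly when $2z+c\ge f$.
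\end{abstract}

\section{Introduction}
In coded caching, a server fills the caches of $K$ users before it knows which of $N$ files they want, and later serves all of them with one multicast. Maddah-Ali and Niesen showed that coding in this multicast greatly reduces its length \cite{mn}. Their scheme cuts each file into $f$ subfiles and stores the same fraction $\mu$ of every file, without coding, in each cache. We call this \emph{uniform uncoded prefetching}. Schemes built from placement delivery arrays \cite{pda} also have this form. The number $f$ is the \emph{subpacketization}.

The instructions needed to decode these multicasts expose the demands. One remedy is to add virtual users who request other files \cite{ee,wc,kamath}. It keeps the prefetching uniform and uncoded, but when applied to the scheme of \cite{mn} it needs $\binom{KN}{\mu KN}$ subfiles. Aravind, Sarvepalli and Thangaraj \cite{ast} studied the subpacketization of private schemes. For two users and two files they found a scheme with three subfiles, and showed that a linear scheme with its parameters needs coded caches. For larger libraries they proposed \emph{partial privacy}, in which a demand is hidden among only a few files. With $L$ candidate files per user, their construction has
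\begin{equation}
f=\binom{KL}{\mu KL},\qquad R=\frac{1-\mu}{\mu+1/(KL)},\label{eq:virtual}
\end{equation}
where $R$ is the rate.

Two ways to make $f$ independent of $N$ are closest to this work. Wan and Caire \cite{wc} use $O(2^K)$ subfiles when the caches hold at least half of the library. Yan and Tuninetti \cite{yt} retain the rate and subpacketization of \cite{mn} by adding to each cache $(1-\mu)f$ \emph{privacy keys}, which are random combinations across files. Exact memory-rate trade-offs are also known for two users \cite{grkdk}, and in certain ranges of small \cite{llkl} and large \cite{xccx} caches. In the model of these last three works the server may conceal how the cache or the transmission was formed. Our lower bounds concern the model of \cite{ast,wc}, in which headers disclose this.

We ask how large an ambiguity $L$ a given subpacketization can provide when the caches use little or no coding across files. The answer also shows that the restriction to half of the library in \cite{wc} marks a real threshold. We know of no earlier lower bound on subpacketization that grows with $L$ or $N$ at a fixed rate and cache fraction. For a fixed number $K\ge2$ of users, we prove the following.
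\begin{compactenum}[i)]
\item With uniform uncoded prefetching and $\mu<1/2$, the least subpacketization is $\Theta(\log L)$ at every fixed rate above $R_\infty(\mu)$, the best fully private rate for such caches and arbitrarily large libraries (Theorem~\ref{th:log}). The lower bound allows any delivery. For large $L$, a linear scheme with $O(\log L)$ subfiles has a smaller rate than the one in Eq.~\eqref{eq:virtual}.
\item For the same caches, the least rate of a linear scheme is $\Theta(L^{1/(\mu f+1)})$, with constants depending only on $K$ and $\mu$. Linear coding within each cached file does not change this (Corollary~\ref{co:linear}).
\item For the same caches and fixed $f$, nonlinear delivery achieves rate $L^{o(1)}$ (Theorem~\ref{th:schemes}). It therefore beats all linear schemes with these caches by a power of $L$.
\item If a cache holds $z$ subfiles of each file and $c$ arbitrary further symbols, with $f,z,c$ fixed, then privacy is possible at bounded rate if and only if $2z+c\ge f$ (Corollary~\ref{co:threshold}).
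\end{compactenum}

Section~\ref{sec:ps} fixes the model. Section~\ref{sec:fixed} starts with an example with three subfiles, and then gives schemes and lower bounds for a given subpacketization. Section~\ref{sec:general} constructs the schemes with logarithmic subpacketization, and Section~\ref{sec:conc} lists what remains open. The impossibility results are proved in the appendices.

\section{Problem Statement}\label{sec:ps}
\subsection{System setup}
Write $[n]=\{0,\ldots,n-1\}$. There are $K\ge2$ users and $N$ files. File $W_n$ consists of subfiles $W_{n,i}$, $i\in[f]$, and all subfiles are independent and uniform. Each subfile is one \emph{symbol}, a string of $B$ bits. In the lower bounds a symbol may also be a vector in $\FF^B$ for any finite field $\FF$.

The server has private randomness, independent of the files and demands. In the placement phase it stores a function $Z_k$ of the library at User~$k$. It also gives that user a private header $\Theta(Z_k)$ that specifies the function. The demands $D=(D_0,\ldots,D_{K-1})$ are independent and uniform on $[N]$, and independent of the files. In the delivery phase the server multicasts a function $X$ of the library, with a header $\Theta(X)$ that specifies it. The transmission has $r$ symbols, and the rate is $R=r/f$.

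User~$k$ must recover $W_{D_k}$ without error. Headers do not depend on the contents of the files and, as in \cite{ast,wc}, their length is not counted. A scheme is \emph{linear} if all cached and transmitted symbols are linear combinations of subfiles over one field.

\subsection{Demand privacy and partial privacy}
Put $V_k=(\Theta(Z_k),\Theta(X))$. The files are independent of the demands and headers, and together with $V_k$ they determine $Z_k$ and $X$. So everything User~$k$ learns about $D$ is contained in $(D_k,V_k)$.

A scheme is \emph{private} if, for each $k$, the law of $V_k$ given $D=d$ depends only on $d_k$. For an integer $2\le L\le N$, it is \emph{$L$-private} if
\begin{equation}
\Pr(D_j=n\mid D_k,V_k)\le 1/L\quad\text{for all } j\ne k,\ n\in[N].\label{eq:Lpriv}
\end{equation}
The case $L=N$ is the privacy condition of \cite{ast}, and $L=2$ formalizes their 2-file privacy. A private scheme is $L$-private for every $L\le N$. Our lower bounds use only Eq.~\eqref{eq:Lpriv}, and our constructions with $L=N$ are private.

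\subsection{Coding in the caches}
Let $z,c\ge0$ be integers with $z+c\le f$. A \emph{$(z,c)$-cache} holds at most $z$ subfiles of each file and at most $c$ \emph{mixed symbols}, which are arbitrary functions of the whole library. A \emph{linear $(z,c)$-cache} holds at most $z$ linear combinations of the subfiles of each file, and at most $c$ linear combinations of all subfiles. The choices may be random and correlated across users. In both cases the cache size is $M\le(Nz+c)/f$ files. Throughout, we write
\[
b=f-z-c.
\]

Under uniform uncoded prefetching at ratio $\mu$, each cache holds exactly $z=\mu f$ subfiles of every file, and $c=0$. The scheme of \cite{yt} has $c=f-z$. The cache $\{A_0\oplus A_1,\,B_0\oplus B_1,\,A_2\oplus B_1\}$ from \cite{ast}, for files $A$ and $B$, is a linear $(1,1)$-cache with $f=3$.

\section{Demand Privacy at a Given Subpacketization}\label{sec:fixed}
\subsection{A scheme for six files with subpacketization 3}
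Label six files by the edges of the complete graph on $\{0,1,2,3\}$. Each user stores one subfile of each file, chosen uniformly and independently. To serve a user, the server places two different subfiles of each file on the two ends of its edge. It then sends the XOR of the three subfiles at each vertex. Table~\ref{tab:example} shows the rule for the demand $01$. Uncached subfiles are chosen and ordered at random.

\begin{table}[htb]
\centering
\caption{Subfiles placed on the ends of each edge when the user demands file $01$.}
\label{tab:example}
\begin{tabular}{ccc}
\toprule
File & Smaller end & Larger end\\ \midrule
$01$ & uncached & uncached\\
$02,\ 03,\ 12,\ 13$ & cached & uncached\\
$23$ & uncached & uncached\\ \bottomrule
\end{tabular}
\end{table}

The user recovers its two missing subfiles from the sums at vertices $0$ and $1$. To anyone who does not know its cache, each edge carries a uniformly random ordered pair of subfiles, whatever the demand. Serving two users separately gives $R=8/3$ at $M=2$. With $v$ vertices, the same rule handles $\binom v2$ files using $v$ symbols per user.

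\subsection{Private schemes from index codes}
The example is an index code whose side information we were free to design. An \emph{$(L,b,z)$-code} of length $\ell$ consists of a map $\Phi$ from $L\times b$ arrays $Y$ of symbols to $\ell$ symbols, and sets $H_{d,n}\subseteq[b]$ for $d,n\in[L]$. We require $|H_{d,n}|\le z$ and $H_{d,d}=\emptyset$. Row $d$ of $Y$ must be determined by $\Phi(Y)$ and the entries $Y_{n,i}$ with $n\in[L]$, $i\in H_{d,n}$.

The following conversion combines the secret subfile labels of \cite{wc} with the keys of \cite{yt}.

\begin{lemma}[From codes to private schemes]\label{lm:convert}
An $(L,b,z)$-code of length $\ell$ gives, for every $N\ge L$, an $L$-private scheme with $(z,c)$-caches and $r=K(\ell+c)$. The scheme is private if $L=N$, and is linear over $\FF_2$ if $\Phi$ is.
\end{lemma}
\begin{proof}
The users are served separately, with independent randomness, so consider one user. For each $n$ it stores the subfiles of $W_n$ indexed by a uniform $z$-set $C_n\subseteq[f]$. It also stores $p_j\cdot W$ for $j\in[c]$, where $W$ is the vector of all subfiles and $p_j$ is uniform in $\FF_2^{Nf}$. All these choices are independent.

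On demand $d$, the server draws a uniform $L$-set $G$ of files containing $d$, and identifies $G$ with $[L]$ in increasing order. For each $n\in G$ it draws an injection $\sigma_n:[b]\to[f]$ uniformly subject to
\[
\sigma_n^{-1}(C_n)=H_{d,n}.
\]
Such injections exist because $|H_{d,n}|\le z$ and $b\le f-z$. The server sends $\Phi(Y)$ with $Y_{n,i}=W_{n,\sigma_n(i)}$, from which the user obtains $b$ uncached subfiles of $W_d$. Exactly $c$ subfiles remain. If $u_j$, $j\in[c]$, are their unit vectors, the server sends $(p_j+u_j)\cdot W$, which completes the file.

The header consists of $G$, the $\sigma_n$ and the $p_j+u_j$. Given $d$ and $G$, the $\sigma_n$ are independent. Each is a uniform injection, because its law is invariant under permutations of $[f]$. The $p_j+u_j$ are uniform and independent of them. So the law of the header depends on $d$ only through $G$, and given $G$ the demand is uniform on $G$. The demands, caches and headers of the other users are chosen independently of all this, which proves the privacy claims.
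\end{proof}

\begin{theorem}[Achievable rates]\label{th:schemes}
Let $2\le L\le N$. There are $L$-private schemes with $(z,c)$-caches, private when $L=N$, with the following parameters.
\begin{compactenum}[(a)]
\item If $2z+c\ge f$, a binary linear scheme has $r=K(f-z)$.
\item If $2z+c<f$, a binary linear scheme has
\[
r= Kc+Kb\left\lceil\Big(L\tbinom{b}{z+1}\Big)^{1/(z+1)}\right\rceil .
\]
For fixed $K,f,z,c$ and $L\to\infty$, another has
\[
r\le(K+o(1))\big(L\,b(b-1)\cdots(b-z)\big)^{1/(z+1)}.
\]
\item If $2z+c<f$ and $z\ge1$, then for fixed $f,z,c$ and $L\to\infty$ a scheme with nonlinear delivery has
\[
r\le K\exp\Big(O\big((\log L)^{\frac1{z+1}}(\log\log L)^{\frac z{z+1}}\big)\Big).
\]
\end{compactenum}
\end{theorem}
\begin{proof}
By Lemma~\ref{lm:convert}, it suffices to construct codes.

(a) Here $b\le z$. Let $\Phi(Y)$ be the $b$ column sums, and let $H_{d,n}=[b]$ for $n\ne d$.

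(b) Suppose we have $L$ blocks of $b$ points in an $\ell$-set, any two sharing at most $z$ points. Place $Y_{n,i}$ on the $i$-th point of block $n$, and send the XOR at each point. For $n\neq d$, let $H_{d,n}$ index the points of block $n$ that lie in block $d$. This is an $(L,b,z)$-code of length $\ell$.

To find the blocks, greedily choose words in $[p]^b$ that pairwise agree in at most $z$ places. Each choice excludes at most $\binom b{z+1}p^{b-z-1}$ words, so we get at least $p^{z+1}/\binom b{z+1}$ words. The word $x$ gives the block $\{(i,x_i):i\in[b]\}$ in $[b]\times[p]$, and the first bound follows.

For the second bound we use R\"odl's theorem \cite{rodl}. For fixed $b>z$, an $\ell$-set has $(1-o(1))\binom{\ell}{z+1}/\binom b{z+1}$ subsets of size $b$ that pairwise share at most $z$ points.

(c) We use a different prime for each column. This idea comes from the Ramsey-type constructions of Alon \cite{alon} and Grolmusz \cite{grolmusz}. Lubetzky and Stav \cite{ls} used it to separate linear from nonlinear index coding.

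Let $h$ be least with $h^h\ge L$, and label the rows by distinct words of $[h]^h$. Their Hamming distance is
\[
w(x,y)=\sum_{j,a\in[h]}\mathbf 1[x_j=a]\,\mathbf 1[y_j\ne a],
\]
so the matrix $w$ has rank at most $h^2$ over every field. By Bertrand's postulate there are distinct primes $p_i$, $i\in[b]$, with
\[
h^{1/(z+1)}<p_i\le2^bh^{1/(z+1)}.
\]
Over $\FF_{p_i}$ define $\Gamma_i(x,y)=1-w(x,y)^{p_i-1}$. This entry is $1$ if $p_i$ divides $w(x,y)$, and is $0$ otherwise. Rank is submultiplicative under entrywise products, so $\rk\Gamma_i\le1+h^{2(p_i-1)}$.

For $n\ne d$ put $H_{d,n}=\{i:\Gamma_i(d,n)=1\}$. Since $1\le w(d,n)\le h$ and any $z+1$ of the primes have product greater than $h$, we have $|H_{d,n}|\le z$.

Treat the $B$ bit positions separately, and regard column $i$ of $Y$ as a $0/1$ vector over $\FF_{p_i}$. Send its inner products with a basis of the row space of $\Gamma_i$, each written in binary. These determine
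\[
Y_{d,i}+\sum_{n:\ i\in H_{d,n}}Y_{n,i}\pmod{p_i},
\]
and the side information then gives $Y_{d,i}$. The length is at most
\[
\sum_{i\in[b]}\big(1+h^{2(p_i-1)}\big)\lceil\log_2p_i\rceil=\exp\big(O(h^{1/(z+1)}\log h)\big).
\]
Finally, $h=O(\log L/\log\log L)$.
\end{proof}

\subsection{Lower bounds and the threshold}
The next two bounds hold for all $K\ge2$ and $N\ge L$.

\begin{theorem}[Linear schemes]\label{th:linear}
Let $2z+c<f$. Every linear $L$-private scheme with linear $(z,c)$-caches satisfies
\begin{equation}
L\binom{b}{z+1}\le\binom{r}{z+1}.\label{eq:linear}
\end{equation}
In particular,
\begin{equation}
r^{z+1}\ge L\,b(b-1)\cdots(b-z).\label{eq:falling}
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:linear}.
\end{proof}

So for fixed $f,z,c$, Theorem~\ref{th:schemes}(b) is within a factor $K+o(1)$ of the best linear scheme with these caches.

\begin{theorem}[Arbitrary delivery]\label{th:general}
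Let $2z+c<f$ and put
\[
\rho=\binom{f-z}{c+1}\Big/\binom{f-2z}{c+1}.
\]
Every $L$-private scheme with $(z,c)$-caches satisfies
\begin{equation}
L\le1+\rho+\cdots+\rho^{r-1}.\label{eq:general}
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

\begin{corollary}[Threshold for bounded rate]\label{co:threshold}
Fix $K,f,z,c$. Private schemes with $(z,c)$-caches and a rate bounded independently of $N$ exist if and only if $2z+c\ge f$. The same holds for linear schemes with linear $(z,c)$-caches.
\end{corollary}
\begin{proof}
Take $L=N$ in Theorems~\ref{th:schemes}(a), \ref{th:linear} and~\ref{th:general}.
\end{proof}

The three-subfile cache of \cite{ast} lies exactly on this threshold.

\begin{corollary}[Linear trade-off]\label{co:linear}
Let $0<\mu=z/f<1/2$. The least rate $R$ of a linear $L$-private scheme with $f$ subfiles and uniform uncoded prefetching at ratio $\mu$ satisfies
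\[
\frac{1-\mu}{e}\,L^{\frac1{\mu f+1}}\le R\le\frac{eK(1-\mu)}{\mu}\,L^{\frac1{\mu f+1}}.
\]
The same bounds hold if all linear $(z,0)$-caches are allowed.
\end{corollary}
\begin{proof}
Here $b=(1-\mu)f$. The geometric mean of $b,\ldots,b-z$ is at least $(b!)^{1/b}\ge b/e$, so Eq.~\eqref{eq:falling} gives the lower bound. For the upper bound, use Theorem~\ref{th:schemes}(b) with
\[
\tbinom b{z+1}^{1/(z+1)}+1\le \frac{eb}{z+1}+1\le\frac e\mu.\qedhere
\]
\end{proof}

Table~\ref{tab:three} shows the smallest interesting case. The nonlinear scheme works on individual bits, but this is not the source of its advantage. For uncoded caches, Eq.~\eqref{eq:falling} holds even if a linear delivery may split the subfiles further (Appendix~\ref{app:split}).

\begin{table}[htb]
\centering
\caption{Bounds on $r=3R$ for $(1,c)$-caches with $f=3$.}
\label{tab:three}
\begin{tabular}{cccc}
\toprule
$c$ & Delivery & Lower bound & Achievable\\ \midrule
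$1$ & linear & & $2K$\\
$0$ & linear & $\sqrt{2L}$ & $(K+o(1))\sqrt{2L}$\\
$0$ & arbitrary & $\log_2(L+1)$ & $Ke^{O(\sqrt{\log L\log\log L})}$\\ \bottomrule
\end{tabular}
\end{table}

Some limit on the share of each file is needed in these bounds. If each user stores $M$ random whole files, then serving each by the retrieval scheme of Kadhe \emph{et al.} \cite{kadhe} gives $R=K\lceil N/(M+1)\rceil$ with $f=1$. However, $o(N)$ exceptional files cannot keep the rate bounded.

\begin{corollary}[Nonuniform prefetching]\label{co:nonuniform}
Fix $f$ and $R$. In every $N$-private scheme with uncoded prefetching, uniform or not, some cache that occurs with positive probability holds at least half of each of $\Omega(N)$ files.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

\section{General Scheme with Logarithmic Subpacketization}\label{sec:general}
The schemes above serve the users one at a time. We now show that logarithmic subpacketization also allows the full multicast gain.

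Fix $K$ and a rational $\mu\in(0,1)$. Let $R_N(\mu)$ be the infimum of the rates of private $N$-file schemes with uniform uncoded prefetching at ratio $\mu$. The infimum is over all $f$, all $B$ and all deliveries. It is nondecreasing in $N$, since unused files can be set to zero. Put
\[
R_\infty(\mu)=\sup_NR_N(\mu),\qquad
\bar R(\mu)=\frac{1-\mu}{\mu+(1-\mu)\mu^{2K}}.
\]
At a rate below $R_\infty(\mu)$, no such private scheme exists for large $N$. Lemma~\ref{lm:trim} will show that $R_\infty(\mu)\le\bar R(\mu)$.

\begin{theorem}[Optimal order of subpacketization]\label{th:log}
Fix $K\ge2$, a rational $\mu\in(0,1)$ and $R>R_\infty(\mu)$.
\begin{compactenum}[(a)]
\item For all $2\le L\le N$ there is an $L$-private scheme with uniform uncoded prefetching at ratio $\mu$, rate at most $R$ and $f=O(\log L)$. The constant depends only on $K,\mu,R$. The scheme is private if $L=N$, and can be taken binary linear if $R>\bar R(\mu)$.
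\item If $\mu<1/2$, every $L$-private scheme with such prefetching and rate at most $R$ has
\[
f\ge\frac{\log\big(1+\frac{\mu L}{1-2\mu}\big)}{R\log\frac{1-\mu}{1-2\mu}}.
\]
\end{compactenum}
\end{theorem}

The rate in Eq.~\eqref{eq:virtual} tends to $(1-\mu)/\mu>\bar R(\mu)$. So for large $L$, part (a) improves on both parameters there.

Part (b) is Theorem~\ref{th:general} with $c=0$ and $\rho=(1-\mu)/(1-2\mu)$. For part (a), we hash the library into a constant number of classes in $O(\log L)$ different ways, and run a private scheme on the class sums each time. A little extra cache removes the files that collide with the demand. The difficulty is that the caches are filled before the collisions are known.

\subsection{Schemes with hidden labels}
Given subsets $C_0,\ldots,C_{K-1}$ of a finite set, the \emph{type} of an element $i$ is $\{k:i\in C_k\}$. The \emph{profile} of the subsets records the number of elements of each type. Secret permutations, as in \cite{wc}, let the server commit only to a profile during placement.

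\begin{lemma}[Hidden labels]\label{lm:labels}
Fix $z$-subsets $C_0,\ldots,C_{K-1}$ of $[f]$, and a finite set $\Lambda_n$ of positions for each file $n$. Suppose that for each demand vector $d$ the server can draw sets $H_{k,n}\subseteq\Lambda_n$ and a map $\Phi$ from arrays $Y=(Y_{n,\lambda})_{n,\,\lambda\in\Lambda_n}$ to $r$ symbols, with these properties.
\begin{compactenum}[(i)]
\item For each $n$, no type occurs more often for $(H_{k,n})_k$ in $\Lambda_n$ than for $(C_k)_k$ in $[f]$.
\item For each $k$, we have $|\Lambda_{d_k}\setminus H_{k,d_k}|=f-z$. Row $d_k$ of $Y$ is determined by $\Phi(Y)$ and the entries $Y_{n,\lambda}$ with $\lambda\in H_{k,n}$.
\item For each $k$, the law of $(\Phi,(H_{k,n})_n)$ depends only on $d_k$.
\end{compactenum}
Then there is a private scheme of rate $r/f$ in which User~$k$ stores the subfiles of $W_n$ indexed by $\pi_n(C_k)$. Here the $\pi_n$ are independent uniform permutations of $[f]$.
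\end{lemma}
\begin{proof}
User~$k$ is told only the sets $\pi_n(C_k)$. The server makes its draw independently of the $\pi_n$. By (i), it can choose injections $\varphi_n:\Lambda_n\to[f]$, depending only on the draw, with $\varphi_n^{-1}(C_k)=H_{k,n}$ for all $k$. Put $\sigma_n=\pi_n\circ\varphi_n$. The server sends $\Phi(Y)$ for $Y_{n,\lambda}=W_{n,\sigma_n(\lambda)}$, with header $(\Phi,(\sigma_n)_n)$. User~$k$ holds the entries indexed by the $H_{k,n}$, so by (ii) it recovers its $f-z$ missing subfiles.

The permutations of $[f]$ act transitively on the pairs $(\sigma,C)$ with $\sigma$ injective, $|C|=z$ and $\sigma^{-1}(C)=H_{k,n}$. Given the draw, $(\sigma_n,\pi_n(C_k))$ is therefore uniform on these pairs, independently for different $n$. So the law of $V_k$ is determined by that of $(\Phi,(H_{k,n})_n)$, and (iii) gives privacy.
\end{proof}

Say that a scheme with uncoded prefetching has \emph{constant profile} if the cached index sets have the same profile for every file and every outcome of the placement. The schemes of Lemma~\ref{lm:labels} have this property. As a first application, we remove from the virtual-user scheme some subfiles that are stored by everyone and never transmitted.

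\begin{lemma}[Trimmed virtual-user scheme]\label{lm:trim}
For every rational $\mu\in(0,1)$ and every $q$, there is a binary linear private $q$-file scheme with uniform uncoded prefetching at ratio $\mu$, constant profile and rate at most $\bar R(\mu)$.
\end{lemma}
\begin{proof}
Put $\kappa=\mu^{2K}$ and $\theta=\mu+(1-\mu)\kappa$. We may enlarge $q$, so assume that $q$ is large and $m=\theta Kq$ is an integer. Let $\Omega$ consist of the pairs $(S,j)$, where $S$ is an $m$-subset of $[K]\times[q]$ and $j\in[u]$. Choose $u$ so that $\kappa|\Omega|$ is an integer. Define
\begin{align*}
\Lambda_n&=\{(S,j)\in\Omega:[K]\times\{n\}\not\subseteq S\},\\
H_{k,n}&=\{(S,j)\in\Lambda_n:(k,d_k)\in S\}.
\end{align*}
For every $(m+1)$-subset $S'$ of $[K]\times[q]$ and every $j$, the map $\Phi$ outputs
\[
\bigoplus_{(k,n)\in S'}Y_{n,(S'\setminus\{(k,n)\},\,j)}.
\]
Only positions in $\Lambda_n$ occur in row $n$. Property (iii) is clear.

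There are $(1-\theta)|\Omega|$ pairs $(S,j)$ with $(k,d_k)\notin S$, and all lie in $\Lambda_{d_k}$. User~$k$ decodes each from the output for $S'=S\cup\{(k,d_k)\}$, as in \cite{mn}.

The $K$ sets $\{(S,j)\in\Omega:(k,d_k)\in S\}$ have a profile that does not depend on $d$. Consider the pairs whose $S$ contains $[K]\times\{n\}$ and every $(k,d_k)$. They have type $[K]$ and lie outside $\Lambda_n$. They form a fraction at least
\[
\prod_{i\in[2K]}\frac{m-i}{Kq-i}
\]
of $\Omega$. This tends to $\theta^{2K}>\kappa$, so it exceeds $\kappa$ for large $q$. Thus (i) holds if $(C_k)_k$ has the above profile with $\kappa|\Omega|$ elements of type $[K]$ removed.

Now $f=(1-\kappa)|\Omega|$ and $z=(\theta-\kappa)|\Omega|=\mu f$. Hence $f-z=(1-\theta)|\Omega|$, which completes (ii). The rate is
\[
\frac{Kq-m}{(m+1)(1-\kappa)}\le\frac{1-\theta}{\theta(1-\kappa)}=\frac{1-\mu}{\theta}.\qedhere
\]
\end{proof}

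\begin{lemma}[Constant profile at no cost in rate]\label{lm:profile}
A private $q$-file scheme with uniform uncoded prefetching can be replaced by one with constant profile, the same ratio and the same rate.
\end{lemma}
\begin{proof}
Shorten the headers so that they give only the cached index sets and the transmitted map. This preserves decoding and privacy. The scheme is now a distribution on a finite set of deterministic schemes. Each of these is a placement together with a decodable transmission for every demand vector.

Privacy is a system of linear equations with integer coefficients in this distribution. So some rational distribution satisfies it, and we may assume that the server chooses uniformly from a finite list. Replace the list by the concatenation of its images under the $q$ cyclic shifts of the file labels. The uniform choice from the new list is still private.

Cut each file into as many equal parts as the list has members. Apply the members to the parts in a secret, uniformly random order. By the cyclic symmetry, all files have the same total profile, whatever the order. By privacy, the multiset of header pairs that User~$k$ receives depends only on $d_k$. They arrive in uniformly random order, so the new scheme is private.
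\end{proof}

\subsection{From a small library to a large one}
The next lemma covers the collisions. It keeps the joint profile fixed, while the set seen by one user reveals nothing about the needs of the others.

\begin{lemma}[Supersets with a prescribed profile]\label{lm:couple}
Let $0<\varepsilon<1$ and $\eta=\min(\varepsilon,1-\varepsilon)^K$. Suppose that $s_J=\varepsilon^{|J|}(1-\varepsilon)^{K-|J|}s$ is an integer for every $J\subseteq[K]$. Let $A_0,\ldots,A_{K-1}\subseteq[s]$ have a union $U$ of size at most $\eta s$. Then there are random subsets $E_0,\ldots,E_{K-1}$ of $[s]$ that always have profile $(s_J)_J$, such that each $E_k$ is uniform among the $\varepsilon s$-subsets containing $A_k$.
\end{lemma}
\begin{proof}
Draw independent sets $E_k'$ with the required marginal laws. This is possible since $|A_k|\le\varepsilon s$. Give each element of $U$ its type under $(E'_k)_k$. No type $J$ is used more than $|U|\le s_J$ times. Assign the remaining copies of the types to $[s]\setminus U$ uniformly at random, and let $(E_k)_k$ be the resulting sets.

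Then $|E_k|=\varepsilon s$ and $E_k\cap U=E_k'\cap U$. Given this intersection, $E_k\setminus U$ is by symmetry a uniform subset of $[s]\setminus U$ of the remaining size. The same holds for $E_k'\setminus U$, because $A_k\subseteq U$. So $E_k$ and $E_k'$ have the same law.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:log}(a) for $L=N$]
\emph{Base scheme.} Time sharing with independent randomness preserves privacy. Sharing between the ratios $\mu$ and $\mu/2$ gives, for rational $\alpha\in(0,1)$,
\[
R_\infty\big((1-\alpha/2)\mu\big)\le(1-\alpha)R_\infty(\mu)+\alpha\bar R(\mu/2).
\]
Hence $R_\infty(\mu')<R$ for some rational $0<\mu'<\mu$. Put
\[
\varepsilon=\frac{\mu-\mu'}{1-\mu'},\quad\eta=\min(\varepsilon,1-\varepsilon)^K,\quad q=\lceil2K/\eta\rceil.
\]
By Lemma~\ref{lm:profile} there is a private $q$-file scheme with ratio $\mu'$, constant profile and rate at most $R$. Call it the base scheme, and let $f_0$ be its subpacketization. If $R>\bar R(\mu)$, choose $\mu'$ with $\bar R(\mu')<R$ and take the linear base scheme of Lemma~\ref{lm:trim}. None of these choices depends on $N$.

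\emph{Hashing.} Let $s$ be the least integer with $s\ge4K^2\eta^{-2}\ln N$ for which all the $s_J$ are integers. Then $s=O(\log N)$. Draw independent uniform maps $h_t:[N]\to[q]$, $t\in[s]$. Two given files collide under each with probability at most $\eta/(2K)$. By Hoeffding's inequality, they collide more than $\eta s/K$ times with probability at most
\[
\exp\big(-s\eta^2/(2K^2)\big)\le N^{-2}.
\]
So we can fix maps under which no two files collide more than $\eta s/K$ times.

\emph{Construction.} We apply Lemma~\ref{lm:labels} with $\Lambda_n=[s]\times[f_0]$ and $f=sf_0$. For each $t\in[s]$, draw an independent run of the base scheme with demands $(h_t(d_k))_k$. Let $C^t_{k,\gamma}\subseteq[f_0]$ be the indices that User~$k$ stores from file $\gamma\in[q]$ in this run, and let $\Phi_t$ be the transmitted map. The map $\Phi$ applies each $\Phi_t$ to the $q$ files with subfiles
\begin{equation}
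\widetilde Y^t_{\gamma,i}=\bigoplus_{n:\ h_t(n)=\gamma}Y_{n,(t,i)}.\label{eq:sums}
\end{equation}
Its rate equals that of the base scheme.

Put $A_{k,n}=\{t:h_t(n)=h_t(d_k)\}$ for $n\ne d_k$, and $A_{k,d_k}=\emptyset$. For each $n$, the union of these $K$ sets has size at most $\eta s$. Draw supersets $(E_{k,n})_k$ by Lemma~\ref{lm:couple}, independently for each $n$ and independently of the runs. Define
\[
H_{k,n}=\big\{(t,i):t\in E_{k,n}\text{ or }i\in C^t_{k,h_t(n)}\big\}.
\]

\emph{Profile.} The type of $(t,i)$ is the union of the type of $t$ under $(E_{k,n})_k$ and the type of $i$ under $(C^t_{k,h_t(n)})_k$. Both have constant profiles, so $(H_{k,n})_k$ has a constant profile. Choose $(C_k)_k$ with this profile. Then (i) holds with equality, and each set has size
\[
\varepsilon sf_0+(1-\varepsilon)s\mu'f_0=\mu f.
\]

\emph{Decoding.} User~$k$ knows every term of Eq.~\eqref{eq:sums} when $i\in C^t_{k,\gamma}$. It can therefore form its cache in run $t$ and decode the file $\widetilde Y^t_{h_t(d_k)}$. Every $n\ne d_k$ in this sum has $t\in A_{k,n}\subseteq E_{k,n}$, so its terms are known and can be removed. Doing this for all $t$ gives row $d_k$, and (ii) holds.

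\emph{Privacy.} The base scheme is private, so the law of $(\Phi_t,(C^t_{k,\gamma})_\gamma)$ depends only on $h_t(d_k)$. The law of $E_{k,n}$ depends only on $A_{k,n}$, and hence only on $d_k$. For fixed $d$ and $k$, these objects are independent over all $t$ and $n$. They determine $\Phi$ and $(H_{k,n})_n$, so (iii) holds.

Lemma~\ref{lm:labels} now gives a private scheme with $f=sf_0=O(\log N)$. It is binary linear if the base scheme is.
\end{proof}

\subsection{Partial privacy}
\begin{proof}[Proof of Theorem~\ref{th:log}(a) for $L<N$]
If $N\le KL$, use the private scheme just constructed. Otherwise, take the private scheme for $KL$ files, which has $f=O(\log L)$. Its placement treats the files independently and identically, so we can apply it to all $N$ files.

In the delivery phase, draw independent uniform $L$-sets $G_k\ni d_k$ and announce them. Extend their union to $KL$ files by a fixed rule, and run the private delivery on these files. Given the sets, the demands are independent and $D_j$ is uniform on $G_j$. Given also $D=d$, the law of the rest of $V_k$ depends only on $d_k$. So for $j\ne k$, the demand $D_j$ is uniform on $G_j$ given $(D_k,V_k)$.
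\end{proof}

\section{Conclusion}\label{sec:conc}
For a fixed number of users and uniform uncoded prefetching of less than half of the library, hiding a demand among $L$ files at a fixed rate above $R_\infty(\mu)$ takes $\Theta(\log L)$ subfiles. At a given subpacketization, we found the linear rate up to a constant factor and the exact number of mixed symbols that keeps the rate bounded.

Several questions remain. For arbitrary delivery at fixed $f$, our bounds do not match: with $f=3$, $z=1$ and $c=0$, the rate lies between $\Omega(\log L)$ and $\exp(O(\sqrt{\log L\log\log L}))$. We have not determined $R_\infty(\mu)$. The constant in Theorem~\ref{th:log}(a) grows very quickly with $K$, and our transmission headers grow at least linearly with $L$. Both would need to be reduced for practical use.

\appendices
\section{Impossibility Results for Linear Schemes}\label{app:linear}
\subsection{Notation and setup}
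Privacy forces a single transmission to serve many possible caches. This observation is used in \cite{ast} for two files, and in \cite{kadhe} to relate private retrieval to index coding. We state it with an allowance of $g$ exceptional files, and without assuming linearity.

\begin{lemma}[Caches consistent with a transmission]\label{lm:candidates}
Consider an $L$-private scheme in which every cache is a $(z,c)$-cache together with at most $g<N$ whole files. Then there is a set $\cL$ of files with
\[
|\cL|\ge\frac{L(1-g/N)}{2g+1}
\]
and the following property. On the library $(W_n)_{n\in\cL}$ there are a function $X$ with $r$ output symbols and $(z,c)$-caches $Z^{(n)}$, $n\in\cL$, such that $X$ and $Z^{(n)}$ determine $W_n$. For a linear scheme with linear $(z,c)$-caches, the same holds with a linear $X$ and linear $(z,c)$-caches.
\end{lemma}
\begin{proof}
Let $\mathcal E$ be the event that $D_1$ is not among the whole files given to User~1. The placement is independent of $D_1$, so $\Pr(\mathcal E)\ge1-g/N$. Fix a value of $(D_0,V_0)$ given which $\mathcal E$ has probability at least $1-g/N$. This fixes the transmitted function $X$.

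By Eq.~\eqref{eq:Lpriv}, there are at least $L(1-g/N)$ files $n$ for which $\mathcal E\cap\{D_1=n\}$ has positive conditional probability. For each, choose a cache function $Z^{(n)}$ of User~1 that occurs on this event. Headers are independent of the files and decoding has no error. So $X$ and $Z^{(n)}$ determine $W_n$ for every value of the library.

Form a graph on these files by joining $n$ to those among them that $Z^{(n)}$ receives whole. It has no loops and has average degree at most $2g$. By Tur\'an's theorem it has an independent set $\cL$ containing at least a fraction $1/(2g+1)$ of its vertices. Set all files outside $\cL$ to zero.
\end{proof}

For Theorems~\ref{th:linear} and~\ref{th:general} we take $g=0$, so that $|\cL|\ge L$.

\subsection{Rank constraints}
For a linear scheme write $X=\sum_{m\in\cL}T_mW_m$, where each $T_m$ is an $r\times f$ matrix.

\begin{lemma}[Ranks after decoding]\label{lm:ranks}
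For each $n\in\cL$ there is a $b\times r$ matrix $P_n$ with $\rk(P_nT_n)=b$ and $\rk(P_nT_m)\le z$ for all $m\in\cL\setminus\{n\}$.
\end{lemma}
\begin{proof}
Write $Z^{(n)}$ as the vectors $\mathsf C_mW_m$, $m\in\cL$, and $\sum_m\mathsf E_mW_m$. Here $\mathsf C_m$ is $z\times f$ and $\mathsf E_m$ is $c\times f$. A linear function that is determined by other linear functions lies in their span. So there are matrices $P$, $Q_m$ and $Q'$, of sizes $f\times r$, $f\times z$ and $f\times c$, with
\[
PT_m+Q_m\mathsf C_m+Q'\mathsf E_m=\begin{cases}I_f,&m=n,\\0,&m\ne n.\end{cases}
\]
The matrix $[\,Q_n\ \ Q'\,]$ has $z+c$ columns. Hence some $b\times f$ matrix $U$ of rank $b$ satisfies $UQ_n=0$ and $UQ'=0$. Put $P_n=UP$. Then $P_nT_n=U$, and $P_nT_m=-UQ_m\mathsf C_m$ for $m\ne n$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:linear}}
We use exterior powers, following Lov\'asz's method for set-pair inequalities \cite{lovasz}. For a matrix $A$, let $\widehat A$ be the matrix of its minors of order $z+1$. The Cauchy--Binet formula gives $\widehat{AA'}=\widehat A\,\widehat{A'}$, and consequently $\rk\widehat A=\binom{\rk A}{z+1}$.

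The hypothesis $2z+c<f$ says that $b\ge z+1$. By Lemma~\ref{lm:ranks}, the product $\widehat P_n\widehat T_m$ is zero for $m\ne n$ and has rank $\binom b{z+1}$ for $m=n$. So the block matrix $(\widehat P_n\widehat T_m)_{n,m\in\cL}$ has rank $|\cL|\binom b{z+1}$. It is also a product of two matrices with inner dimension $\binom r{z+1}$. This proves Eq.~\eqref{eq:linear}. Multiplying by $(z+1)!$ gives Eq.~\eqref{eq:falling}.\hfill$\square$

\subsection{Linear delivery that splits subfiles}\label{app:split}
Suppose that the caches are uncoded $(z,0)$-caches with $2z<f$, and that each subfile lies in $\FF^B$. Let the transmission be any linear map of all the coordinates into $\FF^{rB}$. We show that Eq.~\eqref{eq:falling} still holds, by a tensor product argument of the kind introduced by Haemers \cite{haemers}.

Apply Lemma~\ref{lm:candidates}, and write $X=\sum_{m,j}T_{m,j}W_{m,j}$ with $rB\times B$ blocks. Let $I_n$ index $b=f-z$ subfiles of $W_n$ missing from $Z^{(n)}$. For $i\in I_n$, decoding gives a $B\times rB$ matrix $P_{n,i}$ such that $P_{n,i}T_{n,i}$ is the identity. Moreover, $P_{n,i}T_{m,j}=0$ for every other subfile $W_{m,j}$ missing from $Z^{(n)}$.

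Take ordered tuples $(i_0,\ldots,i_z)$ in $I_n$ and $(j_0,\ldots,j_z)$ in $I_m$, each with distinct entries, and consider
\[
\Big(\bigotimes_{t=0}^zP_{n,i_t}\Big)\Big(\bigotimes_{t=0}^zT_{m,j_t}\Big)=\bigotimes_{t=0}^zP_{n,i_t}T_{m,j_t}.
\]
If $m\ne n$, then $Z^{(n)}$ misses some $W_{m,j_t}$, and the product is zero. If $m=n$, it is the identity for equal tuples and zero otherwise. Comparing ranks as before gives
\[
|\cL|\,b(b-1)\cdots(b-z)\,B^{z+1}\le(rB)^{z+1}.
\]

\section{Impossibility Results for Arbitrary Delivery}\label{app:general}
We select subfiles that the caches of Lemma~\ref{lm:candidates} must decode one after another. The selection follows the greedy proof of Ramsey's theorem \cite{es}. The final count is the acyclic bound of index coding \cite{bbjk}, adjusted for the mixed symbols.

\subsection{Proof of Theorem~\ref{th:general}}
Start with $S_0=\cL$. While $S_{t-1}$ is nonempty, pick $m_t\in S_{t-1}$ and choose $f-z$ subfiles of $W_{m_t}$ that $Z^{(m_t)}$ does not hold. Any other cache holds at most $z$ of them. So a uniform $(c+1)$-subset of these subfiles avoids that cache with probability at least
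\[
\binom{f-2z}{c+1}\Big/\binom{f-z}{c+1}=\frac1\rho .
\]
For such a subset $I_t$, let $S_t$ consist of the $n\in S_{t-1}\setminus\{m_t\}$ for which $Z^{(n)}$ holds no subfile in $I_t$. By averaging, we can choose $I_t$ so that
\[
|S_t|\ge(|S_{t-1}|-1)/\rho.
\]
The process ends with $S_\tau=\emptyset$ for some $\tau$. Since $|S_{t-1}|\le1+\rho|S_t|$, we get
\[
|\cL|\le1+\rho+\cdots+\rho^{\tau-1}.
\]

It remains to show that $\tau\le r$. Call the $\tau(c+1)$ subfiles in $I_1,\ldots,I_\tau$ free, and set all other subfiles to zero. The cache $Z^{(m_t)}$ holds no subfile in $I_t$. It also holds none in $I_u$ for $u<t$, because $m_t\in S_u$.

Suppose we are given $X$ and the mixed symbols of $Z^{(m_1)},\ldots,Z^{(m_\tau)}$. Then we know all of $Z^{(m_\tau)}$ and can decode $W_{m_\tau}$. This completes $Z^{(m_{\tau-1})}$, so we can decode $W_{m_{\tau-1}}$, and so on down to $W_{m_1}$. Thus $r+\tau c$ symbols determine $\tau(c+1)$ free symbols, and $\tau\le r$.\hfill$\square$

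\subsection{Proof of Corollary~\ref{co:nonuniform}}
Let $g$ be the largest number of files that are each at least half stored in one cache. We may assume $g<N$. Complete these files in every cache. The new cache header is a function of the old one, so privacy is unaffected.

Lemma~\ref{lm:candidates} applies with $L=N$, $z=\lceil f/2\rceil-1$ and $c=0$. The preceding proof bounds $|\cL|$ by $\Delta=1+\rho+\cdots+\rho^{r-1}$, which depends only on $f$ and $R$. Hence $(N-g)/(2g+1)\le\Delta$, that is,
\[
g\ge\frac{N-\Delta}{2\Delta+1}.
\]
This proves the corollary.\hfill$\square$

\end{document}
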